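# Limits of Efficient Ordering Rules for Inventory Control with a Partially Observed Modulation Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the discounted backlogging model of Malladi, Erera and White, in which a hidden Markov chain drives demand and is seen only through demand and additional observation data (AOD). They prove that a newsvendor rule is optimal if the reorder cost $K$ is zero and an attainability condition, AC, holds. We determine how well an easily computed rule can do when either hypothesis is dropped. Our rules are stationary, run in time polynomial in the binary length of the input, and examine the belief through linear inequalities. Their ratio to the optimal cost is taken over all initial states. Let $T=1/(1-\beta)$, where $\beta$ is the discount factor.

(i) When $K=0$, a change of critical fractile gives ratio at most $\lceil\sqrt T\rceil$, and no deterministic rule has ratio $O(T^{1/2-\varepsilon})$ unless NP = coNP.

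(ii) When $K=0$ and demands are 0 or 1, the best constant ratio of a randomized rule is exactly 2, unless the polynomial hierarchy collapses.

(iii) When $K>0$, the best deterministic exponent is again $1/2$ unless NP = coNP, even under AC. Under AC it is also NP-hard to tell whether the optimal reorder point equals its known lower bound or its known upper bound.

In the hard instances, $T$ and the ratio of shortage cost to holding cost are exponentially large.

## 1 Introduction

We study a single item under periodic review, with backlogging and no lead time. Demand depends on a finite Markov chain, the modulation process, which the controller cannot see. The controller observes demand and an AOD process and maintains a belief about the modulation state.

Malladi, Erera and White [11] found a case in which this partially observed problem is easy. If $K=0$ and AC holds, the myopic base stock level is optimal, and each of its level sets in the belief space is given by two linear inequalities. They identify the case without AC as a research challenge and propose the myopic rule as a heuristic for it. For $K>0$ under AC, they confine the optimal $(s,S)$ parameters between bounds that are also given by linear inequalities.

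One might hope for better heuristics and narrower bounds from more inequalities, chosen more carefully. We show how far this can go. The obstacle is the AOD process. Whether to stock a unit today depends on whether future data will give warning of demand, and a good ordering rule has to settle that question.

Section 2 defines polynomial rules. It then constructs instances in which the AOD process gives almost perfect warning if a Boolean formula is satisfiable, and almost none otherwise.

Section 3 treats $K=0$. The myopic heuristic has worst-case ratio exactly $T$. Multiplying the holding cost in its critical fractile by $\lceil\sqrt T\rceil$ lowers this to at most $\lceil\sqrt T\rceil$. Our main result is that no deterministic polynomial rule has a smaller exponent unless NP = coNP. We also show that no randomized polynomial rule has a constant ratio below 2 unless the polynomial hierarchy collapses.

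Section 4 treats $K>0$. We give an explicit $(s,S)$ rule with ratio at most $4\lceil\sqrt T\rceil$, and show that the deterministic lower bound survives under AC. We then show that choosing between the two bounds of [11] on the reorder point is NP-hard.

Section 5 gives smaller constant lower bounds for policies with unrestricted memory, and Section 6 concludes. Proofs are in the Appendix.

### 1.1 Literature Review

General partially observed Markov decision processes are hard to solve [12] and to approximate [10]. We borrow from those reductions the device of hiding a random clause in the state. There the controller's actions choose the truth assignment. Here orders affect neither the hidden chain nor the observations, so those reductions do not apply. Kiefer [6] and Darwin and Kiefer [2] prove hardness results for comparing uncontrolled hidden Markov models, with no inventory decisions.

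#### 1.1.1 The $K=0$ case

AC extends a condition of Veinott [16]. Treharne and Sox [14] establish the optimality of belief-dependent base stock policies. For independent demands and a finite horizon, Halman et al. [4] show that exact optimization is #P-hard but has a fully polynomial approximation scheme. We know of no earlier constant-factor hardness result for single-item backlogging with uncensored demand.

The closest work is that of Levi, Pál, Roundy and Shmoys [7]. For correlated demands and a finite horizon, they show that the myopic policy can be arbitrarily bad and that dual balancing costs at most twice the optimum. With integer orders, dual balancing is randomized. Our upper bounds use their idea of charging a unit's future holding cost to the period in which it is ordered, and Proposition 3(i) is a stationary variant of their policy. Proposition 3(ii) shows that their constant is a barrier for every randomized polynomial rule. Lu, Song and Regan [9] give instance-dependent error bounds under evolving forecasts.

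Truong [15] states a factor 2 for a myopic look-ahead policy. We have not checked the hypotheses of that result against the present model and do not use it. Example 2 shows directly that minimizing current shortage cost plus lifetime holding cost has unbounded ratio here.

Our instances are rent-or-buy problems [5], and the trade between memory and randomization is familiar from online algorithms [13]. In online lower bounds the algorithm does not know the future. Here it knows the entire probability law, and the difficulty is computational.

#### 1.1.2 The $K>0$ case

The bounds on $s$ and $S$ in [11] extend those of Veinott and Wagner [17]. For finite-horizon lot sizing, a factor 3 is obtained in [7] by a policy that remembers accumulated backlog cost, and by Levi and Shi [8] through randomization. Proposition 4 shows that a polynomial rule with neither feature cannot have a constant ratio in our model unless NP = coNP.

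## 2 Problem Description and Preliminary Results

### 2.1 Problem Definition

An instance $I$ consists of:

- finite sets of modulation states, nonnegative integer demands $d$, and AOD symbols $z$;
- matrices $P(d,z)$, where $P_{ij}(d,z)$ is the probability of emitting $(d,z)$ and moving to state $j$ from state $i$;
- numbers $h,p>0$, $K\ge0$ and $\beta\in[0,1)$.

All data are rational and written in binary, with total length $|I|$. Put $T=1/(1-\beta)$.

At epoch $t$ the controller has inventory $s_t\in\mathbb Z$ and a belief $x_t$ in the simplex $X$. It chooses an integer $y_t\ge s_t$ and pays
$$K\,1\{y_t>s_t\}+h(y_t-d_{t+1})^++p(d_{t+1}-y_t)^+ .$$
Then $s_{t+1}=y_t-d_{t+1}$, and $x_{t+1}=\lambda(d_{t+1},z_{t+1},x_t)$ is the Bayes update. Let $v^*(x,s)$ be the least expected discounted cost over the infinite horizon.

Write $P(d)=\sum_zP(d,z)$ and $\sigma(d,x)=xP(d)\underline1$. The expected single period cost is $L=L^++L^-$, where
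$$L^+(x,y)=h\sum_d\sigma(d,x)(y-d)^+,\qquad L^-(x,y)=p\sum_d\sigma(d,x)(d-y)^+ .$$
The myopic level $s^*(x)$ is the smallest minimizer of $L(x,\cdot)$. Condition **AC** requires $s^*(x)-d\le s^*(\lambda(d,z,x))$ for all $x$ and all possible $(d,z)$.

### 2.2 Polynomial Rules

**Definition.** A *polynomial rule* is an algorithm that receives $(I,s)$, may ask questions "is $xg\ge0$?" about the current belief for rational vectors $g$ of its choice, and returns $y\ge s$. Its running time is polynomial in the length of $(I,s)$. It is run afresh at each epoch. A *randomized* rule may also toss fair coins. The rule has *ratio at most $\rho$* on $I$ if its cost from every $(x,s)$ is at most $\rho\,v^*(x,s)$.

Since $x\underline1=1$, affine inequalities are allowed, so a rule can read polynomially many digits of $x$. The class therefore contains every polynomial-time computation on a belief stored to polynomial precision. No base stock or $(s,S)$ structure is imposed.

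### 2.3 An AOD Process That Tests a Formula

Let $\phi$ be a 3-CNF formula with $n$ variables and $m=O(n^3)$ distinct clauses. Let $f$ be the fraction of assignments that satisfy it. Throughout, $n$ is sufficiently large, and asymptotic estimates are uniform in $\phi$.

A *block* lasts $n+1$ periods and depends on a hidden bit $b$ and a small number $\eta>0$.

1. At its start, the modulation process draws a hidden clause uniformly at random.
2. In the first $n$ periods, the AOD process reports independent fair bits $w_1,\dots,w_n$. A flag in the modulation state records whether they have satisfied the clause.
3. In the last period, the AOD process sounds an alarm with probability $\frac12\,1\{w\text{ violates the clause}\}+\eta b$. The clause is then discarded.

Call an alarm a *warning* if $w$ satisfies $\phi$. The controller can recognize a warning. Let $E_0$ denote expectation given $b=0$. Let $\xi$ be the likelihood ratio, of $b=1$ to $b=0$, of one block's reports.

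**Lemma 1.** *A block gives a warning with probability $\eta fb$. Given $b=0$, we have $|\xi-1|\le2m\eta$ and $E_0\xi=1-\eta f$.*

### 2.4 Two Inventory Instances

Fix an integer $c\ge1$ and set
$$R=2^{cn},\quad T=R^22^{4n},\quad \eta=2^{-2n},\quad\theta=2^{-3n},\quad k=2\log_2T,$$
$$\pi=T^{-2},\quad\nu=T^{-4},\quad p=T^2/R .$$

The modulation process runs through independent *rounds*. A round draws a fresh bit $b$, equal to 1 with probability $\pi$. It then has $k$ *stages*, followed by one *sale period*. A stage is a sequence of blocks, and it ends after each block independently with probability $\theta$.

Demand is 1 in the sale period if $b=1$. In all other cases it is independently 1 with probability $\nu$, and 0 otherwise. The AOD process also reports the positions within the round of the period just ended and of the next period. A position is either the sale period or a stage together with a place in the block. There are $O(kmn)$ modulation states.

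We attach two sets of costs:
$$I_0(\phi):\ K=0,\ h=1/T;\qquad\qquad I_1(\phi):\ K=1,\ h=\nu .$$
Both instances can be written down in polynomial time. In $I_1(\phi)$ we have $\sigma(1,x)\ge\nu>h/(p+h)$ for all $x$. Hence $s^*\equiv1$, and AC holds.

Let $x^0$ be the belief at the start of a round, and define the polytope
$$W=\{x\in X:\Pr\nolimits_x(b=1)\le2\pi\}.$$

**Lemma 2.** *The following hold in both instances.*

*(i) For $x\in W$, we have $v^*(x,0)\le1+o(1)$, and any policy that orders immediately at $(x,0)$ costs at least $1-o(1)$.*

*(ii) If $\phi$ is satisfiable, then $v^*(x,0)\le3/R$ for all $x\in W$.*

*(iii) If $\phi$ is unsatisfiable, then $v^*(x^0,0)\ge1-o(1)$. Moreover, a policy that never orders at a state in $W\times\{0\}$ costs at least $(1-o(1))R/2$ from $(x^0,0)$.*

Thus stocking a unit costs about 1, while a round without stock or warnings costs about $p\pi=1/R$. If $\phi$ is satisfiable, almost every future sale is announced in time. If it is not, the cost $1/R$ recurs for at least $R^2$ rounds.

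## 3 When AC Does Not Hold

In this section $K=0$.

### 3.1 An Upper Bound

For $\alpha\ge1$, let $u_\alpha(x)$ be the smallest minimizer of $\alpha L^+(x,\cdot)+L^-(x,\cdot)$. As in [11], each level set is given by two linear inequalities:
$$u_\alpha(x)=y\iff\sum_{d<y}\sigma(d,x)<\frac p{p+\alpha h}\le\sum_{d\le y}\sigma(d,x).$$

**Proposition 1.** *On every instance with $K=0$, the rule $y=\max\{s,u_\alpha(x)\}$ has ratio at most $\max\{\alpha,T/\alpha\}$. For $\alpha=\lceil\sqrt T\rceil$ it is a deterministic polynomial rule with ratio at most $\lceil\sqrt T\rceil$.*

The heuristic of [11] is the case $\alpha=1$. For it the bound $T$ is sharp.

**Example 1.** Let the first demand be 0 or 1 with equal probability, and let all later demands be 0. Take $h=1$ and $p>1$. From zero inventory, the myopic rule orders a unit and pays $T/2$. Ordering only to clear a backlog costs $p/2$. The quotient $T/p$ tends to $T$ as $p\downarrow1$.

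### 3.2 Main Result

**Proposition 2.** *Let $\varepsilon>0$. Unless NP = coNP, no deterministic polynomial rule has ratio at most $|I|^{O(1)}\,T^{1/2-\varepsilon}$ on all instances with $K=0$ and demands in $\{0,1\}$.*

Thus two inequalities per region already attain the best exponent available from polynomially many adaptively chosen ones. The proof shows that a better rule would order somewhere in $W$ exactly when $\phi$ is unsatisfiable. The inequalities it tests on the way to that order would be a short certificate of unsatisfiability.

With demands in $\{0,1\}$, AC can fail by only one unit. Adding 1 to every demand restores AC and makes the myopic rule optimal.

### 3.3 Randomized Rules

Suppose demands lie in $\{0,1\}$. The expected discounted cost of holding one unit until the next demand is
$$B(x)=h\sum_{t\ge0}\beta^t\,xP(0)^{t+1}\underline1 .$$
This is linear in $x$, with coefficients given by one matrix inversion. Let $q(x)$ be the largest multiple of $2^{-\lceil\log_2T\rceil}$ in $[0,1]$ such that $q(x)B(x)\le L(x,0)$.

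The *balancing rule* orders nothing when $s\ge1$. When $s\le0$, it chooses $y=1$ with probability $q(x)$ and $y=0$ otherwise. Binary search for $q(x)$ makes it a randomized polynomial rule.

**Proposition 3.** *Consider instances with $K=0$ and demands in $\{0,1\}$.*

*(i) The balancing rule has ratio at most 2 on all of them.*

*(ii) If a randomized polynomial rule has ratio at most a constant $\rho<2$ on all of them, then coNP $\subseteq$ AM and the polynomial hierarchy collapses.*

A deterministic comparison of the same two quantities does not suffice.

**Example 2.** Let demands be independent and equal to 1 with probability $1/T$, where $T>2$. Take $h=1$ and $p=T^2/4$. Then $L(x,0)=T/4<\beta T/(1+\beta)=B(x)$. A rule that stocks a unit only when $B(x)\le L(x,0)$ pays $T/4$ per period. Always stocking one unit costs less than 1 per period.

## 4 Reorder Cost Case

### 4.1 $(s,S)$ Rules

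Let $K>0$, $\alpha=\lceil\sqrt T\rceil$ and $Q=\lfloor K/(hT)\rfloor$. Consider the rule
$$\text{order up to }u_\alpha(x)+Q\ \text{ if }\ s<u_\alpha(x)\text{ and }L^-(x,s)>K/\alpha;\quad\text{otherwise do not order.}\tag{1}$$
It is a deterministic polynomial rule. It has $(s,S)$ form because $L^-(x,s)$ is nonincreasing in $s$.

**Proposition 4.** *(i) Rule (1) has ratio at most $4\lceil\sqrt T\rceil$ on every instance with $K>0$, whether or not AC holds.*

*(ii) Let $\varepsilon>0$. Unless NP = coNP, no deterministic polynomial rule has ratio at most $|I|^{O(1)}\,T^{1/2-\varepsilon}$ on all instances that have $K=1$, have demands in $\{0,1\}$, and satisfy AC.*

Thus AC, which gives ratio 1 when $K=0$, does not improve the exponent once there is a reorder cost.

### 4.2 Bounds on the Reorder Point

Let $G(x,y)=L(x,y)+\beta E[v^*(\lambda(d,z,x),y-d)]$. As in [11, Section 5], the optimal reorder point $s^\circ(x)$ and its bounds $\underline s(x)$ and $\overline s(x)$ are the smallest integers satisfying, respectively,
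$$G(x,s)\le K+\min_yG(x,y),$$
$$L(x,s)\le K+\min_yL(x,y),\qquad L(x,s)\le(1-\beta)K+\min_yL(x,y).$$
Under AC, [11] gives $\underline s(x)\le s^\circ(x)\le\overline s(x)$.

**Proposition 5.** *Fix an integer $D\ge1$. Given an instance with $K=1$ satisfying AC, and a rational belief $x$ with $\underline s(x)=0$ and $\overline s(x)=D$, it is NP-hard to distinguish $s^\circ(x)=0$ from $s^\circ(x)=D$.*

Thus, unless P = NP, no polynomial-time procedure can always shorten this interval, even by one unit at an end of its choosing.

## 5 Policies with Memory

We now drop stationarity and let the algorithm know the initial state.

**Proposition 6.** *Suppose an algorithm receives $(I,x,s)$ with $x$ rational, chooses its first order in polynomial time, and then follows an arbitrary nonanticipating policy. Suppose its cost is at most $\rho\,v^*(x,s)$, for a constant $\rho$, throughout the class of instances in Proposition 2 or throughout the class in Proposition 4(ii).*

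*(i) If the first order is deterministic and $\rho<(1+\sqrt5)/2$, then P = NP.*

*(ii) If the first order may be randomized and $\rho<4/3$, then NP $\subseteq$ BPP.*

Thus, with the discount factor given in binary, neither class has a polynomial-time approximation scheme unless P = NP.

## 6 Conclusions

When either hypothesis behind myopic optimality is dropped, simple modifications of the rules in [11] have ratio $O(\sqrt T)$. The exponent is best possible for deterministic polynomial rules unless NP = coNP. For $K=0$ and demands in $\{0,1\}$, randomization lowers the ratio to 2, and no further unless the polynomial hierarchy collapses.

The hard instances have a growing number of modulation states, and $T$ and $p/h$ are exponential in $n$. Our lower bounds therefore do not cover a fixed number of states, a fixed discount factor, or running times polynomial in $T$. They are consistent with the small gaps observed numerically in [11]. We have not shown that the constants in Proposition 6 are sharp, or determined the best randomized ratio when $K>0$.

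## Appendix

### A1 Proofs of Results in Section 2

**Proof of Lemma 1.** Let $\gamma(w)$ be half the fraction of clauses violated by $w$. The string $w$ is independent of $b$ and of the clause. Given $(w,b)$, the alarm therefore has probability $\gamma(w)+\eta b$. This gives the warning probability.

We have $\xi=1+\eta/\gamma$ after an alarm and $\xi=1-\eta/(1-\gamma)$ otherwise. Always $\gamma\le1/2$, and when $b=0$ an alarm requires $\gamma\ge1/(2m)$. Hence $|\xi-1|\le2m\eta$. Finally, $E_0[\xi\mid w]$ equals 1 if $\gamma(w)>0$, and $1-\eta$ if $\gamma(w)=0$. ∎

**Proof of Lemma 2.** Start from $x\in W$. The bits of later rounds are independent of the round lengths. Each period therefore has a demand with probability at most $2\pi+\pi+\nu\le4\pi$. In particular, with probability $1-o(1)$ there is no demand in the first $nT$ periods. In both instances $K+hT=1+o(1)$.

*(i)* Always choosing $y=1$ costs at most $hT+K(1+4\pi T)=1+o(1)$. A policy that orders immediately pays $K$. If there is no demand in the first $nT$ periods, it also pays holding cost at least $hT(1-e^{-n})$.

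*(ii)* Choose $y=1$ in the sale period of any round, other than the initial one, in which a warning has occurred. Choose $y=0$ at all other times. A warning implies $b=1$, so every stocked unit is sold at once. The policy is thus feasible and has no holding cost.

Given $b=1$, each block gives a warning with probability $\eta f\ge\theta$. A stage has no warning with probability at most
$$\sum_{j\ge1}\theta(1-\theta)^{j-1}(1-\theta)^j=\frac{1-\theta}{2-\theta}\le\frac12 .$$
A complete round with $b=1$ therefore has no warning with probability at most $2^{-k}$.

Shortages come from the initial round's bit, from later sales without a warning, or from the demands of probability $\nu$. Each order can be assigned to a distinct demand in the same or the preceding period. The total cost is at most
$$2\pi p+Tp\pi2^{-k}+Tp\nu+4\pi TK\le\frac2R+\frac2{RT}+\frac4T\le\frac3R .$$

*(iii)* Start from $x^0$. We first show that the following event $\mathcal E$, which does not depend on the policy, has probability $1-o(1)$:

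- (a) there is no demand in the first $nT$ periods;
- (b) the first $R^2$ rounds end by time $T/n$;
- (c) throughout these rounds, $\pi/2\le\Pr_{x_t}(b=1)\le2\pi$.

Part (a) was shown above. The expected duration in (b) is $R^2(1+k(n+1)/\theta)=T\,2^{-n}n^{O(1)}$, so Markov's inequality applies.

For (c), let $\Lambda$ be the product of the ratios $\xi$ over the completed blocks of the current round. Positions, and demands before the sale period, carry no information about $b$. The posterior probability of $b=1$ is thus $\pi\Lambda/(1-\pi+\pi\Lambda)$, which lies between $\pi$ and $\pi\Lambda$.

Condition on $b=0$ and on the number $J$ of blocks in the round. Since $f=0$, Lemma 1 makes $\Lambda$ a positive martingale, so $\Lambda^k$ and $\Lambda^{-k}$ are submartingales. Since $km\eta=o(1)$, Taylor's theorem gives $E_0\xi^{\pm k}\le1+\kappa$ with $\kappa=O(k^2m^2\eta^2)$. By Doob's inequality, $\Lambda$ leaves $[1/2,2]$ during the round with conditional probability at most $2\cdot2^{-k}(1+\kappa)^J$.

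The variable $J$ is a sum of $k$ independent geometric variables, and $k\kappa/\theta=2^{-n}n^{O(1)}$. Hence
$$E(1+\kappa)^J=\left(\frac{\theta(1+\kappa)}{\theta(1+\kappa)-\kappa}\right)^k\le(1-\kappa/\theta)^{-k}=1+o(1).$$
A given round thus violates (c) with probability at most $\pi+3\cdot2^{-k}=4/T^2$. A union bound over $R^2$ rounds completes the estimate for $\mathcal E$.

The cost of any policy from $(x^0,0)$ is the expectation of the nonnegative sum
$$\sum_t\beta^t\big[K\,1\{y_t>s_t\}+h(y_t-d_{t+1})^++L^-(x_t,y_t)\big].$$
On $\mathcal E$, we have $\beta^t\ge1-1/n$ during the first $R^2$ rounds.

- If the policy orders during these rounds, (a) makes the sum at least $(1-o(1))(K+hT)$.
- If it does not, its inventory stays at 0. By (c), the sale periods then contribute at least $(1-1/n)R^2p\pi/2=(1-1/n)R/2$.

The sum is at least $1-o(1)$ in either case. A policy that never orders in $W\times\{0\}$ is always in the second case on $\mathcal E$. ∎

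### A2 Proofs of Results in Section 3

**Proof of Proposition 1.** We begin with an estimate that also covers rule (1). Consider any rule whose orders raise the level to $u_t+Q$, where $u_t=u_\alpha(x_t)$ and $Q\ge0$. Let $t_1$ be its first order epoch, with $\beta^{t_1}=0$ if it never orders.

Compare it with an arbitrary policy having levels $y'_t$, run from the same state on the same observations. We omit the argument $x_t$. By the definition of $u_t$,
$$\alpha L^+(u_t)+L^-(u_t)\le\alpha L^+(y'_t)+L^-(y'_t).\tag{2}$$

Put $e_t=[(u_t-d_{t+1})^+-(y'_t-d_{t+1})^+]^+$. We claim that on every path
$$(y_t-d_{t+1})^+\le(\min\{y_t,y'_t\}-d_{t+1})^++\sum_{j\le t}e_j+Q\,1\{t\ge t_1\}.$$
This is clear if $y_t\le y'_t$. Otherwise the rule has ordered. Let $j\le t$ be its latest order epoch, and let $F=d_{j+2}+\dots+d_{t+1}\ge0$. Then
$$(y_t-d_{t+1})^+\le Q+\big((u_j-d_{j+1})^+-F\big)^+\le Q+e_j+(y'_j-d_{j+1}-F)^+ .$$
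Since $y'_j-d_{j+1}-F\le y'_t-d_{t+1}$, the claim follows.

Given the past, $he_t$ has expectation $[L^+(u_t)-L^+(y'_t)]^+$. Summing the claim with discounting shows that the rule's holding cost is at most
$$E\sum_t\beta^t\Big(L^+(\min\{y_t,y'_t\})+T\,[L^+(u_t)-L^+(y'_t)]^+\Big)+hQT\,E\beta^{t_1}.\tag{3}$$

Now take $Q=0$ and $y_t=\max\{s_t,u_t\}$. Let $c_t$ be $L^-(y_t)$ plus the expression in large parentheses in (3). There are three cases.

- If $y'_t\le u_t$, then by (2),
$$c_t\le L^+(y'_t)+L^-(u_t)+\tfrac T\alpha\big(L^-(y'_t)-L^-(u_t)\big)\le\max\{1,T/\alpha\}\,L(y'_t).$$
- If $u_t<y'_t\le y_t$, then $c_t\le L(y'_t)$.
- If $y_t<y'_t$, then $c_t=L(y_t)\le\alpha L(y'_t)$, because the convex function $\alpha L^++L^-$ is nondecreasing from $u_t$ onward.

Summing over $t$ proves the result. ∎

**Proof of Proposition 2.** Suppose such a rule exists. Since $R=T^{c/(2c+4)}$ and $|I_0(\phi)|=n^{O(1)}$, we can fix $c$ so that its ratio on $I_0(\phi)$ is at most $R/4$ for all large $n$.

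If $\phi$ is satisfiable and the rule orders at some state in $W\times\{0\}$, then Lemma 2(i) and (ii) make its ratio at least $(1-o(1))R/3$. If $\phi$ is unsatisfiable and the rule orders at no such state, then Lemma 2(i) and (iii) make its ratio at least $(1-o(1))R/2$. Both are impossible, so
$$\phi\text{ is unsatisfiable}\iff\text{the rule orders at }(x,0)\text{ for some }x\in W.$$

The right side is an NP statement. A certificate lists the answers to the rule's questions. The verifier runs the rule with those answers, within its time bound, and checks that it orders. It then checks that the resulting strict and weak linear inequalities have a solution in $W$. This is a linear program of polynomial size, in which a common slack for the strict inequalities is maximized.

Formulas with small $n$ are decided directly. Hence unsatisfiability is in NP, and NP = coNP. ∎

**Proof of Proposition 3(i).** Compare the rule with an arbitrary policy $y'_t$, as above. Before the rule's inventory is first nonpositive, $y'_t\ge y_t\ge1$, so the rule pays no more.

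Divide the remaining time into intervals, one starting at each epoch with $s_t\le0$. Such an interval lasts one period if the rule chooses $y_t=0$, and through the next demand if it chooses $y_t=1$. Condition on the past and on $y'_t$, but not on the rule's current coins. Discounted to $t$, the rule's expected cost in the interval is
$$qB+(1-q)L(x_t,0).\tag{4}$$

If $y'_t\le0$, the other policy pays at least $L(x_t,0)$ in expectation. Since $qB\le L(x_t,0)$, (4) is at most twice that.

If $y'_t\ge1$, the other policy holds a unit until the next demand. Since $h\sigma(0,x_t)\ge B/T$, its expected cost in the interval is at least $qB+(1-q)B/T$. When $q<1$, maximality of $q$ gives $L(x_t,0)\le qB+B/T$. For every $q$, therefore, (4) is at most $2qB+(1-q)B/T$.

Summing over the intervals proves the result. ∎

**Proof of Proposition 3(ii).** We use two standard facts.

- *Set lower bounds* [3]. Let $S_\phi$ be a set of strings of polynomial length, with membership decidable in polynomial time. Let $N_\phi>0$ be computable in polynomial time, and fix $\varepsilon>0$. Suppose $|S_\phi|\ge(1+\varepsilon)N_\phi$ for inputs in a language and $|S_\phi|\le(1-\varepsilon)N_\phi$ for all other inputs. Then the language is in AM.
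- *Collapse* [1]. If coNP $\subseteq$ AM, the polynomial hierarchy collapses to its second level.

We may assume $1<\rho<2$. Fix an integer $\ell\ge1$ with $\rho(1+2/\ell)<2$. We will show that a weighted average of the rule's ordering probabilities separates satisfiable from unsatisfiable formulas.

*Step 1: the instance.* Take
$$\eta=2^{-4n},\quad T=2^{8n},\quad h=1/T,\quad p=2^nT,\quad K=0 .$$
The bit $b$ now never changes, and blocks follow one another forever. Demand is 0 except in the last period of a block. There it is 1 with probability $b/T$, independently of the block's reports given $b$.

For $r>0$, let $x(r)$ be the belief at the start of a block with $\Pr(b=1)/\Pr(b=0)=2^{-n}r$. Given $b=0$ there are no demands or warnings, and each block multiplies $r$ by an independent copy of $\zeta=(1-1/T)\xi$. By Lemma 1,
$$|\zeta-1|\le3m\eta,\qquad0\le E_0(1-\zeta)\le\eta f+1/T.\tag{5}$$

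Run the rule from $(x(r),0)$, numbering blocks from 0. Let $r_i$ be the parameter at the start of block $i$, and let $\tau\le\infty$ be the first block containing an order. Put $\delta=\beta^{n+1}$ and
$$a(r)=\Pr(\tau=0\mid b=0),\qquad V(r)=E_0\Big[\sum_{i<\tau}\delta^ir_i+\delta^\tau\Big].$$

*Step 2: bounds on $V$.* The rule's cost is at least $\Pr(b=0)\,\delta V(r)$. To see this, consider the two values of $b$ separately.

When $b=0$, an ordered unit is held forever, at cost at least $\delta^{\tau+1}$.

When $b=1$, consider histories through the last decision of block $i$ that contain no order and are possible under $b=0$. Their likelihood ratio is $r_i/r$, and each is followed by expected shortage cost $p/T=2^n$. Since $2^n\Pr(b=1)=r\Pr(b=0)$, they contribute at least $\Pr(b=0)\,\delta^{i+1}E_0[r_i1\{i<\tau\}]$.

Always choosing $y=1$ costs at most 1. The ratio guarantee therefore gives
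$$V(r)\le\rho+o(1)\qquad\text{for }r\le1.\tag{6}$$

If $\phi$ is satisfiable, consider choosing $y=0$ until the first warning and $y=1$ afterwards. This costs nothing when $b=0$, and at most $2^n/(\eta f)+1$ in expectation when $b=1$. Hence
$$V(r)\le(\rho+o(1))\,\frac r{\eta f},\qquad\text{where }\eta f\ge2^{-5n}.\tag{7}$$

*Step 3: an averaged inequality.* Let $r_*=2^{-6n}$. Let $\overline V$ and $\overline U$ be upper bounds for $V(r)$ and $V(r)/r$, respectively, on $|\ln(r/r_*)|\le\ell+1$. Stationarity gives
$$V(r)=a(r)+(1-a(r))\,r+\delta E_0[1\{\tau>0\}V(r\zeta)].$$
For $|\ln(r/r_*)|\le\ell$, it follows that
$$V(r)-\delta E_0V(r\zeta)\ge r+a(r)(1-r-\overline V).\tag{8}$$

Let $\omega(t)=(\ell-|t|)^+/\ell^2$, a probability density. Define
$$A=\int\omega(t)\frac{a(r_*e^t)}{r_*e^t}\,dt,\qquad\Phi(u)=\int\omega(t-u)\frac{V(r_*e^t)}{r_*e^t}\,dt\quad(|u|\le1).$$
We have $\int|\omega'|=2/\ell$, and $\omega'$ has total variation $4/\ell^2$. Hence $0\le\Phi\le\overline U$, $|\Phi'|\le2\overline U/\ell$, and $\Phi'$ is Lipschitz with constant $4\overline U/\ell^2$. Therefore
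$$\zeta\Phi(\ln\zeta)=\Phi(0)+(\Phi(0)+\Phi'(0))(\zeta-1)+O\big(\overline U(\zeta-1)^2\big).$$

Divide (8) by $r=r_*e^t$ and integrate against $\omega$. The left side becomes $\Phi(0)-\delta E_0[\zeta\Phi(\ln\zeta)]$. Using (5) and $1-\delta\le(n+1)/T$, we obtain
$$1+A\,(1-r_*e^\ell-\overline V)\le\overline U\Big[(1+2/\ell)\,\eta f+n^{O(1)}2^{-8n}\Big].\tag{9}$$

If $\phi$ is satisfiable, (7) allows $\overline U=(\rho+o(1))/(\eta f)$ and $\overline V=O(2^{-n})$. Then (9) gives
$$A\le\rho(1+2/\ell)-1+o(1).$$

If $\phi$ is unsatisfiable, then $f=0$, and (6) allows $\overline V=\rho+o(1)$ and $\overline U=O(2^{6n})$. The right side of (9) is $o(1)$, so
$$A\ge\frac1{\rho-1}-o(1).$$

Thus, for a fixed $\varepsilon>0$ and all large $n$, we have $A\le1-2\varepsilon$ in the first case and $A\ge1+2\varepsilon$ in the second.

*Step 4: counting.* Substituting $v=e^t$ gives $A=r_*^{-1}\int g(v)\,a(r_*v)\,dv$. Here $g(v)=\omega(\ln v)/v^2$ is a fixed Lipschitz function supported in $(0,3^\ell)$.

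The rule's decisions in the first block depend only on $r$, $w$ and polynomially many coins. For fixed $w$, each belief in that block is proportional to $x'+2^{-n}rx''$, with rational vectors $x',x''$ computable in polynomial time. Each question is therefore a threshold test on $r$. For fixed $w$ and coins, the values of $r$ that lead to an order form at most $2^{M(n)}$ intervals, for some polynomial $M$.

Let $\Delta=2^{-M(n)-7n}$. Replace the integral by a Riemann sum of mesh $\Delta$ on $(0,3^\ell)$. At each grid point, compute in polynomial time a nonnegative multiple $\tilde g(v)$ of $\Delta$ within $\Delta$ of $g(v)$. These two approximations change $A$ by $O(r_*^{-1}2^{M(n)}\Delta)=o(1)$.

The resulting sum is $|S_\phi|/N_\phi$, with $N_\phi$ an explicit power of 2. Here $S_\phi$ consists of the tuples $(v,w,\text{coins},j)$ such that $v$ is a grid point, $j$ is an integer with $1\le j\le\tilde g(v)/\Delta$, and the rule orders in the first block. Membership is decidable in polynomial time.

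The first fact places unsatisfiability in AM, and the second gives the collapse. ∎

### A3 Proofs of Results in Section 4

**Proof of Proposition 4.** Part (ii) is the proof of Proposition 2 with $I_1(\phi)$ in place of $I_0(\phi)$.

For (i), use the notation from the proof of Proposition 1. Let $C^+$, $C^-$ and $C^K$ be the comparison policy's expected discounted holding, shortage and reorder costs. Recall that $T/\alpha\le\alpha$.

*Holding cost.* By epoch $t_1$, either the comparison policy has ordered, or $y'_{t_1}=s_{t_1}$ and hence $L^-(y'_{t_1})>K/\alpha$. Thus $K\,E\beta^{t_1}\le C^K+\alpha C^-$. By (2), (3) and $hQT\le K$, the rule's holding cost is at most
$$C^++2\alpha C^-+C^K .$$

*Shortage cost.* If $y_t\ge u_t$, then (2) gives $L^-(y_t)\le\alpha L(y'_t)$. The same bound holds before the comparison policy's first order, since then $y'_t\le y_t$. At every remaining epoch, $L^-(y_t)\le K/\alpha$ by (1), and these terms total at most $(T/\alpha)C^K$. The rule's shortage cost is therefore at most
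$$\alpha(C^++C^-+C^K).$$

*Reorder cost.* If the rule orders at an epoch with $y'_t\le s_t$, then $K\le\alpha L^-(y'_t)$. Such orders cost at most $\alpha C^-$ in total.

At each of the rule's other orders, $y'_t>s_t$, so the comparison policy has ordered at or before $t$. Group these orders by the comparison policy's most recent order. Let $F_t=d_1+\dots+d_t$, and define the cumulative supplies $Y_t=y_t+F_t$ and $Y'_t=y'_t+F_t$.

Within a group, $Y'_t$ has a constant value $Y'$, which exceeds the rule's cumulative supply just before each order. Every order of the rule raises its cumulative supply by at least $Q+1$. The group is thus finite, with epochs $\tau_1<\dots<\tau_g$.

For $i\le g-2$, using $u_t\ge0$, we have
$$Y'\ge Y_{\tau_{g-1}}+1\ge Y_{\tau_{i+1}}+(g-2-i)(Q+1)+1,\qquad Y_{\tau_{i+1}}\ge Q+F_{\tau_i+1}.$$
The comparison policy therefore ends period $\tau_i$ with $Y'-F_{\tau_i+1}\ge(g-1-i)(Q+1)$ units. Since $h(Q+1)>K/T$, its realized holding cost in that period is at least $\alpha K/T\ge K/\alpha$ whenever $i\le g-1-\alpha$.

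Charge those orders to that holding cost. At most $\alpha+1$ orders remain in the group. Charge them to the comparison order that defines the group, which occurs no later. The rule's reorder cost is at most
$$\alpha C^++\alpha C^-+(\alpha+1)C^K .$$

The three bounds add to $(2\alpha+1)C^++4\alpha C^-+(2\alpha+2)C^K$, which is at most $4\alpha(C^++C^-+C^K)$. ∎

**Proof of Proposition 5.** Take $I_1(\phi)$ with $c=1$ and multiply every demand by $D$. Then $s^*\equiv D$, so AC holds.

Choose a belief $x$ concentrated on the sale period with $pD\,\sigma(D,x)=1/2$. This is possible because $\nu<1/(2pD)<1$. The next belief is $x^0$ whatever is observed, and the first demand is zero with probability $1-o(1)$.

For $y<0$ we have $L(x,y)\ge p$. For $0\le y\le D$ we have $L(x,y)=(D-y)/(2D)+o(1)$. Since $K=1$ and $(1-\beta)K=o(1)$, it follows that $\underline s(x)=0$ and $\overline s(x)=D$.

Keeping the level at $D$ shows that $G(x,D)=o(1)$. Hence $K+\min_yG(x,y)=1+o(1)$, and $0\le s^\circ(x)\le D$.

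Suppose $\phi$ is satisfiable. The policy of Lemma 2(ii), with levels 0 and $D$, gives $v^*(x^0,0)\le3D/R$. Also $v^*(x^0,-D)\le K+v^*(x^0,0)$. Thus $G(x,0)=1/2+o(1)$, and $s^\circ(x)=0$.

Suppose $\phi$ is unsatisfiable, and let $0\le y<D$. Apply the argument of Lemma 2(iii) from $(x^0,y)$. On $\mathcal E$, a policy either pays $K$ during the first $R^2$ rounds or incurs $L^-\ge p\pi/2$ in each of their sale periods. Hence $v^*(x^0,y)\ge1-o(1)$, and
$$G(x,y)\ge1+\frac1{2D}-o(1).$$
Thus $s^\circ(x)=D$. ∎

### A4 Proof of Result in Section 5

**Proof of Proposition 6.** Use $I_0(\phi)$ or $I_1(\phi)$, as appropriate, with $c=1$. Fix a rational $\chi\in(0,1)$. Start with $s=0$ and a belief $x$ concentrated on the sale period such that $p\,\sigma(1,x)=\chi$. The first demand is zero with probability $1-o(1)$, and the next belief is $x^0$.

As in Lemma 2(i), ordering immediately costs at least $1-o(1)$, and $v^*(x,0)\le1+o(1)$. Not ordering always costs at least $\chi$.

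If $\phi$ is satisfiable, Lemma 2(ii) and $v^*(x^0,-1)\le K+v^*(x^0,0)$ give $v^*(x,0)\le\chi+o(1)$. If $\phi$ is unsatisfiable, Lemma 2(iii) shows that not ordering costs at least $\chi+1-o(1)$, whatever policy follows.

Let $q$ be the probability that the algorithm orders immediately. Then
$$\rho\ge1+q(1/\chi-1)-o(1)\quad\text{if }\phi\text{ is satisfiable},$$
$$\rho\ge1+(1-q)\chi-o(1)\quad\text{if }\phi\text{ is unsatisfiable}.$$

For (i), choose $\chi$ close enough to $(\sqrt5-1)/2$ that $\rho<\min\{1/\chi,1+\chi\}$. Since $q\in\{0,1\}$, we have $q=0$ exactly when $\phi$ is satisfiable.

For (ii), take $\chi=1/2$. Then $q$ lies below $1/3$ by a fixed margin if $\phi$ is satisfiable, and above $1/3$ by a fixed margin otherwise. Repeated sampling of the first order decides satisfiability with bounded error. ∎
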